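# Quasi-Bayes on a Frequency Lattice: Closed Form, Limit Laws and a Coverage Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Bayes posteriors built from characteristic function moments are known to contract to the latent distribution. We study the coverage of their credible intervals. We use the frequencies $1,\dots,T$, which see the latent variable modulo $2\pi$, and assume that its density on the period is bounded above and away from zero. Under a Dirichlet process prior with uniform base measure, the quasi-posterior of the moments has an explicit density. When the moments are estimated precisely enough, their linear combinations have a Gaussian limit, but the distribution function has a *uniform* limit. For measurement errors whose characteristic function decays at polynomial order $\zeta>1$, put $K_n=(n/\log n)^{1/(2\zeta+1)}$. The average coverage of credible intervals for the distribution function tends to one if $1\ll T\ll K_n$, and to zero if $K_n\ll T\le K_n^{\min(\zeta,3/2)}$, under identity and optimal weighting alike. The uniform limit extends to minimum distance posteriors in repeated measurement and multi-factor models, given nonvanishing characteristic functions and a growth condition on $T$.

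## 1 Introduction

Estimates of latent heterogeneity are seldom useful without a measure of their precision. Quasi-Bayes methods appear to supply one automatically. A moment criterion replaces the log-likelihood, a prior is added, and quantiles of the resulting distribution are reported. For a strongly identified finite dimensional parameter, Chernozhukov and Hong (2003) showed that optimal weighting makes these quantiles valid confidence limits.

Kankanala (2023) extended the method to latent distributions by combining characteristic function restrictions with Dirichlet process mixture priors. He proved contraction rates in measurement error, repeated measurement and multi-factor models, and argued that the prior protects against a poor choice of the frequency cutoff $T$. He left open the frequentist validity of optimally weighted credible sets. Contraction rates cannot settle this question, because coverage depends on the shape of the quasi-posterior inside the contraction radius.

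This paper determines that shape for moments on a lattice of frequencies. The latent law is then identified on a circle, and we assume its density there is bounded above and away from zero. Remark 1 reduces any variable with a bounded density and a known bounded range to this case. Our main prior is the Dirichlet process with uniform base measure. There are three main results.

First, the model can be solved in closed form (Theorem 1). The prior density of the first $T$ characteristic moments is a ratio of powers of Toeplitz determinants. Given these moments, the mean of the latent distribution is Burg's maximum entropy density.

Second, we find the limit of the quasi-posterior whenever the moments are estimated precisely enough (Theorem 2). Linear combinations of the moments are Gaussian. A draw of the latent distribution, however, looks locally like an evenly spaced comb of atoms with a uniformly distributed offset. The distribution function therefore has a uniform limit, centered at the truth.

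Third, with polynomially smooth measurement errors, we locate the order of $T$ at which this description fails (Theorem 3). Below $K_n$, credible intervals for the distribution function cover with probability tending to one, on average over the evaluation point. Between $K_n$ and a fixed power of it, their average coverage tends to zero, even after dilation by any constant. Optimal weighting gives the nominal level in neither regime.

Optimal weighting does give the nominal level for smooth moments and for undersmoothed density estimates, if $T$ is somewhat smaller (Theorem 4). With known Gaussian errors and identity weighting there is no threshold, outside a sparse set of sample sizes (Theorem 5). For the Gaussian mixture prior of Kankanala (2023), wrapped on the circle and with a cutoff of the order he prescribes, density intervals have vanishing average coverage at every uniformly rough Hölder density (Theorem 6).

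Section 2 sets out the procedures and Section 3 the general theory. Section 4 treats specific models and Section 5 concludes. All proofs are in the Appendix.

### 1.1 Related Literature

Nguyen (2013), Gao and van der Vaart (2016) and Rousseau and Scricciolo (2024) prove contraction rates for Dirichlet process deconvolution. For Gaussian priors, Cox (1993) and Knapik, van der Vaart and van Zanten (2011) use conjugacy to show that coverage can be far from nominal. In our setting the prior and the truth are fixed, and the transition is driven by the number of moments. Kato and Sasaki (2018) construct frequentist bands for a latent density.

Our tools come from several sources. Laws of Dirichlet means go back to Cifarelli and Regazzini (1990), and Gamboa and Gassiat (1997) link Bayesian and maximum entropy reconstruction asymptotically. Killip and Nenciu (2004) found independent Verblunsky coefficients in circular ensembles. Nakano, Trinh and Trinh (2026) identified the high temperature limits of the analogous models on the line as Dirichlet processes. Theorem 1(a) is the circular counterpart of their result, with a different, direct proof. Given (a), part (b) is also an instance of spectral averaging (Simon, 2005). Lemma 1 adapts classical Szegő asymptotics. Lemma 5 borrows from Aizenman and Wehr (1990) the idea that noise coupled to a bounded quantity forces it to concentrate under a Gibbs measure.

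### 1.2 Notation

We identify $\mathbb T=\mathbb R/2\pi\mathbb Z$ with $[0,2\pi)$. Densities, the norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to the uniform probability $\lambda$. We write $\varphi_F(j)=\int e^{ijx}dF(x)$.

The space $H_T$ consists of real trigonometric polynomials with frequencies $1\le|j|\le T$, and $\Pi_T$ projects functions and measures onto it. For an operator on $H_T$, $\|\cdot\|$ and $\|\cdot\|_\infty$ are the operator norms induced by $\|\cdot\|_2$ and $\|\cdot\|_\infty$. For a signed measure $\mu$ of total mass zero, $I\mu$ is the function $x\mapsto\mu([0,x])$ minus its mean.

Fix a smooth even function $\hat\kappa:\mathbb R\to[0,1]$ that equals one on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Put $\kappa_R(x)=\sum_j\hat\kappa(j/R)e^{-ijx}$. "With high probability" means with probability tending to one.

## 2 Models and Procedures

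### 2.1 Framework

Let $F_X$ be the law of a latent variable $X$ modulo $2\pi$, and let $\mathcal D_n$ denote the data. Given an estimate $\hat f\in H_T$ of $\Pi_TF_X$, a positive definite operator $\Sigma$ on $H_T$ and a prior $\nu$, the quasi-posterior is

$$
\nu(dF\mid\mathcal D_n)\propto L(F)\,\nu(dF),\qquad L(F)=\exp\Big(-\tfrac12\big\langle \Pi_TF-\hat f,\ \Sigma^{-1}(\Pi_TF-\hat f)\big\rangle\Big).\tag{1}
$$

We write $q=\Pi_T(F-F_X)$ and $\hat q=\hat f-\Pi_TF_X$.

**Example 1 (Measurement error).** We observe i.i.d. copies $W_1,\dots,W_n$ of $W=X+\epsilon$, with $\epsilon$ independent of $X$. Let $\hat\varphi_W$ be the empirical characteristic function. Let $\hat\varphi_\epsilon$ be either $\varphi_\epsilon$ or the empirical characteristic function of an independent error sample of size $n$. Let $\mathcal G_n(F)\in H_T$ have coefficients $\hat\varphi_W(j)-\hat\varphi_\epsilon(j)\varphi_F(j)$. For a weighting operator $\Omega$, take

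$$
L(F)=\exp\Big(-\tfrac n2\langle\mathcal G_n(F),\Omega\,\mathcal G_n(F)\rangle\Big).\tag{2}
$$

Let $\Phi$ and $\hat\Phi$ multiply Fourier coefficients by $\varphi_\epsilon$ and $\hat\varphi_\epsilon$, and put $\xi=\mathcal G_n(F_X)$. When $\hat\Phi$ is invertible, (2) is (1) with

$$\hat q=\hat\Phi^{-1}\xi,\qquad \Sigma=n^{-1}\hat\Phi^{-1}\Omega^{-1}\hat\Phi^{-*}.$$

The optimal weighting is $\Omega=\Gamma^{-1}$, where $\langle u,\Gamma u\rangle=n\operatorname{Var}\langle u,\xi\rangle$.

**Example 2 (Repeated measurements).** We observe i.i.d. copies of $Y=(X+\epsilon_1,X+\epsilon_2)$, where $\mathbb E[\epsilon_1\mid X,\epsilon_2]=0$ and $\epsilon_2$ is independent of $X$. With $\mathbb E_n$ the sample mean, the estimate of Li and Vuong (1998) is

$$
\hat\varphi_X(j)=\exp\int_0^j\frac{\mathbb E_n[iY_1e^{itY_2}]}{\mathbb E_n[e^{itY_2}]}\,dt .
$$

**Example 3 (Multi-factor models).** We observe i.i.d. copies of $Y=\mathbf A\mathbf X$, with known loadings and independent centered factors. The factor of interest is $X=X_k$. Suppose the matrices $\mathbf A_l\mathbf A_l'$ formed from the columns of $\mathbf A$ are linearly independent. Choose a linear form $Q_k$ with $Q_k(\mathbf A_l\mathbf A_l')=1\{l=k\}$, and put $\mathbf a=\mathbf A_k/|\mathbf A_k|^2$. Following Bonhomme and Robin (2010), set

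$$
\hat\varphi_X(j)=\exp\int_0^j(j-t)\,Q_k\big(\nabla\nabla'\log\hat\varphi_Y(t\mathbf a)\big)\,dt .
$$

In Examples 2 and 3, $\hat f$ has coefficients $\hat\varphi_X(j)$ and $\Sigma=n^{-1}\mathrm{Id}$.

A distribution function on a circle needs an origin. We average the origin over a fixed bounded probability density $w$ and define

$$
\Psi_F(x)=F([0,x])-\int F([0,a])\,w(a)\,\lambda(da),\qquad \Psi_X=\Psi_{F_X}.
$$

Increments of $\Psi_F$ are interval probabilities. If $w$ is supported to the left of the support of $F$, then $\Psi_F$ is the ordinary distribution function.

All credible intervals are equal-tailed, with a fixed level $1-\alpha\in(0,1)$. The interval for $\Psi_F(x)$ is denoted by $C_n(x)$. Its *average coverage* is $\int\mathbb P\big(\Psi_X(x)\in C_n(x)\big)\lambda(dx)$, and the same term is used for other targets indexed by $x$.

### 2.2 Classes of Priors

Except in Theorem 6, $\nu$ is the Dirichlet process with base measure $\lambda$ and a fixed concentration $\theta>0$. Thus

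$$F=\sum_iV_i\prod_{l<i}(1-V_l)\,\delta_{U_i},$$

with independent $V_i\sim\mathrm{Beta}(1,\theta)$ and $U_i\sim\lambda$ (Sethuraman, 1994).

In Theorem 6 we use the *Gaussian mixture prior*, $\varphi_F(j)=e^{-\sigma^2j^2/2}\varphi_P(j)$. Here $P$ is a Dirichlet process whose base density on $\mathbb T$ is bounded away from zero. The scale $\sigma$ is independent of $P$ and has density at least $e^{-C/\sigma}$ near zero. After wrapping, this includes the Gaussian base measures and the inverse gamma and half-Cauchy scale priors in Kankanala (2023), with fixed hyperparameters.

## 3 Theory

### 3.1 Assumptions

**Assumption 1 (Latent density).** $F_X$ has a density with $0<f_-\le f_X\le f_+<\infty$ on $\mathbb T$.

No smoothness is required.

**Remark 1 (Bounded latent variables).** Suppose that, after a change of units, $X$ has a bounded density supported in a known compact subinterval of $(0,2\pi)$. For any $\eta\in(0,1)$, the law $(1-\eta)F_X+\eta\lambda$ satisfies Assumption 1.

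In Example 1, this is exactly the latent law after each $W_i$ is replaced, independently with probability $\eta$, by a uniform draw. In Examples 2 and 3, its moments are estimated by $(1-\eta)\hat\varphi_X(j)$. Choose $w$ to the left of the support of $X$. A known affine map then turns our intervals into intervals for the ordinary distribution function, power moments and density of $X$.

**Assumption 2 (Information).** $T\to\infty$ and $T\le n$. For some constant $C$, $\|\Sigma^{-1}\|\le Cn$ with high probability. The following quantities tend to zero in probability:

$$
\|\hat q\|_\infty+T\|I\hat q\|_2,\qquad T\|\Sigma\|\log n+T\|\Sigma\|_\infty,\qquad T^2\|I\Sigma\|+T^2\operatorname{tr}(I\Sigma I^*).
$$

The first quantity measures the error of $\hat f$. The other two measure the width of the quasi-likelihood, for the density and for the distribution function.

### 3.2 Limit Laws

Let $c=(\varphi_F(1),\dots,\varphi_F(T))$, with $c_0=1$ and $c_{-j}=\bar c_j$. Let $v(x)=(1,e^{ix},\dots,e^{iTx})'$. Define

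$$
A_T=(c_{j-l})_{j,l=0}^T=\int vv^*dF,\qquad D_T=\det A_T,\qquad \Lambda_T=v^*A_T^{-1}v,\qquad g_c=\frac1{\Lambda_T-\Lambda_{T-1}} .
$$

When $A_T$ is positive definite, $g_c$ maximizes $\int\log f\,d\lambda$ over the densities with moments $c$ (Burg, 1975).

**Theorem 1 (Closed form).** *Under the Dirichlet process with uniform base measure, the following hold for every $T\ge1$ and $\theta>0$.*

*(a) The vector $c\in\mathbb C^T$ has Lebesgue density*

$$p(c)=(\theta/\pi)^T\,D_T^{\theta-1}D_{T-1}^{-\theta-1}\,1\{A_T\succ0\}.$$

*(b) $\mathbb E[F\mid c]$ has density $g_c$.*

*(c) If $U$ is drawn from $F$, then for $0\le t\le1/\Lambda_T(x)$,*

$$
\nu\big(F(\{U\})>t\mid c,\ U=x\big)=\Big(\frac{1-t\Lambda_T(x)}{1-t\Lambda_{T-1}(x)}\Big)^\theta .
$$

Since $L$ depends on $F$ only through $c$, the quasi-posterior of $c$ has density proportional to $Lp$, and (b) and (c) continue to hold after updating. In particular, the quasi-posterior mean is a mixture of maximum entropy densities.

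**Theorem 2 (Limit laws).** *Let Assumptions 1 and 2 hold.*

*(a) There is a data dependent $b\in H_T$ with $\|b\|_\infty\le CT$ such that the quasi-posterior law of*

$$\langle h,q-\hat q-\Sigma b\rangle\big/\langle h,\Sigma h\rangle^{1/2}$$

*tends to $N(0,1)$ in Kolmogorov distance, in probability and uniformly over nonzero $h\in H_T$.*

*(b) If $\mathcal U$ is the distribution function of the uniform law on $[-\frac12,\frac12]$, then*

$$
\int\sup_z\Big|\nu\Big(\frac{T\,(\Psi_F(x)-\Psi_X(x))}{f_X(x)}\le z\ \Big|\ \mathcal D_n\Big)-\mathcal U(z)\Big|\,\lambda(dx)\xrightarrow{\ \mathbb P\ }0 .\tag{3}
$$

*(c) In $\mathbb P\otimes\lambda$ probability, the endpoints of $C_n(x)$ are*

$$\Psi_X(x)\pm\frac{(1-\alpha)f_X(x)}{2T}+o(1/T).$$

*In particular, the average coverage tends to one.*

The limit in (b) depends on neither $\theta$ nor the weighting. To first order, the uncertainty about $\Psi_F(x)$ comes from the positions of the atoms near $x$, which the moments do not reveal.

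The main difficulty is that $p$ is unbounded near the boundary of the moment space, and its singularities there can be of high order. Lemma 3 shows that each small eigenvalue of $A_T$ gains at most a factor $n^C$ in prior mass. The quasi-likelihood charges a factor $\exp(-c/(T\|\Sigma\|))$ for it. This is the origin of the condition $T\|\Sigma\|\log n\to0$.

## 4 Main Results

### 4.1 Measurement Error

**Condition 4.1 (Errors).** For some $\zeta>1$, $|\varphi_\epsilon(t)|\asymp(1+|t|)^{-\zeta}$ and $|\varphi_\epsilon'(t)|\lesssim(1+|t|)^{-\zeta-1}$.

**Condition 4.2 (Weighting).** $\Omega$ is symmetric and independent of $W_1,\dots,W_n$. With high probability, its spectrum lies in $[1/C,C]$ and $\|\Omega^{-1}\|_\infty\le C\log T$.

Laplace errors satisfy Condition 4.1 with $\zeta=2$. Identity weighting satisfies Condition 4.2, and under Assumption 1 so does optimal weighting. Indeed, $\langle u,\Gamma u\rangle$ equals $\operatorname{Var}u(W)\asymp\|u\|_2^2$, plus the smaller term $\operatorname{Var}\mathbb E[u(W)\mid\epsilon]$ if $\varphi_\epsilon$ is estimated. Moreover, $\Gamma u$ is the projection of a function bounded by $4f_+\|u\|_\infty$.

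**Theorem 3 (Coverage threshold).** *In Example 1, let Assumption 1 and Conditions 4.1 and 4.2 hold. Put $K_n=(n/\log n)^{1/(2\zeta+1)}$.*

*(a) If $T\to\infty$ and $T/K_n\to0$, the conclusions of Theorem 2 hold. The average coverage of $C_n$ tends to one.*

*(b) If $T/K_n\to\infty$ and $T\le K_n^{\min(\zeta,3/2)}$, the average coverage of $C_n$ tends to zero. This remains true if each interval is dilated about its midpoint by any fixed factor.*

The threshold has a simple interpretation. An atom costs about $\log n$ in log prior mass, while removing one from the comb costs about $n/T^{2\zeta+1}$ in fit. Below $K_n$ the comb is complete and slides freely. Above $K_n$ there are too few atoms to fit all the moments, and sampling noise fixes their positions. The error from discreteness then remains, but it no longer varies across draws.

Nominal coverage is available for targets that do not see individual atoms.

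**Theorem 4 (Nominal coverage).** *In Example 1, let Assumption 1 and Conditions 4.1 and 4.2 hold. Suppose that $\|\Omega^{-1}-\Gamma\|\to0$ in probability and that $n^a\le T=o(n^{1/(2\zeta+2)})$ for some $a>0$.*

*(a) For every nonconstant $h\in C^\infty(\mathbb T)$, the credible interval for $\int h\,dF$ contains $\int h\,dF_X$ with probability tending to $1-\alpha$. Its length is of order $n^{-1/2}$.*

*(b) Suppose $f_X$ is Hölder of order $s>1/2$ on $\mathbb T$ and $T^{2s+2\zeta+1}/n\to\infty$. For every $x$, the credible interval for $(\kappa_T*F)(x)$ contains $f_X(x)$ with probability tending to $1-\alpha$. Its length is of order $(T^{2\zeta+1}/n)^{1/2}$.*

The length in (b) can be brought within any diverging factor of the usual deconvolution rate $n^{-s/(2s+2\zeta+1)}$ (Fan, 1991).

Gaussian errors behave differently, because they truncate the moments on their own. For $\tau>0$, let $\mathcal N_\tau$ be the set of $n$ such that $|\log n-\tau^2j^2|\ge3\log\log n$ for all integers $j$. The points $\tau^2j^2$ near $\log n$ have gaps of order $\sqrt{\log n}$, so $\mathcal N_\tau$ has logarithmic density one.

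**Theorem 5 (Gaussian errors).** *In Example 1, let Assumption 1 hold, let $\epsilon\sim N(0,\tau^2)$ have known law, and let $\Omega=\mathrm{Id}$. For any $T\to\infty$, Theorem 2(b) and (c) hold along $n\in\mathcal N_\tau$, with $T$ replaced by $k=\min\{T,\lfloor\sqrt{\log n}/\tau\rfloor\}$.*

One might attribute Theorem 3(b) to the discreteness of the draws. Smoothing them with a learned bandwidth does not remove the failure.

**Condition 4.3 (Uniform roughness).** $f_X$ is Hölder of noninteger order $s>0$ on $\mathbb T$. For some $c>0$ and every sufficiently short arc $J$, its uniform distance on $J$ from the polynomials of degree less than $s$ is at least $c|J|^s$.

An example is $1+a\sum_{j\ge1}B^{-js}\cos(B^jx)$ with $a>0$ small and $B$ a large integer. To check this, take a finite difference of order $\lceil s\rceil$ with step $\pi B^{-j}$, starting at a multiple of the step. The $j$th term then dominates the others.

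**Theorem 6 (Gaussian mixture priors).** *In Example 1, let Assumption 1 and Conditions 4.1–4.3 hold, and use the Gaussian mixture prior. Put $K=(n/\log n)^{1/(2s+2\zeta+1)}$. If $T/K\to\infty$ and $T=o(K\log n)$, the credible intervals for the density have average coverage tending to zero, even after dilation by any fixed factor.*

This range contains $T\asymp n^{1/(2s+2\zeta+1)}\sqrt{\log n}$, the order used for smoothness $s$ in Theorem 4 of Kankanala (2023). Optimal weighting is included. The scale prior here is fixed, as in his implementation, whereas his Theorem 4 rescales it with $n$.

### 4.2 Repeated Measurements and Multi-Factor Models

Let $m_T=\inf_{|t|\le T}|\varphi_{Y_2}(t)|$ in Example 2, and $m_T=\inf_{|t|\le T}|\varphi_Y(t\mathbf a)|$ in Example 3.

**Corollary 1.** *In Example 2 or 3, let Assumption 1 hold and let $\mathbb E|Y|^6<\infty$. If $T\to\infty$ and $T^3\sqrt{\log T}=o(\sqrt n\,m_T^3)$, the conclusions of Theorem 2 hold.*

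No prior is placed on the nuisance distributions. Admissible sequences $T$ exist whenever the relevant characteristic function has no zeros. We do not claim that this growth condition is sharp.

## 5 Conclusion

On a frequency lattice, the validity of quasi-Bayes intervals depends on both the target and the number of moments. In the ranges covered above, optimal weighting calibrates smooth functionals as it does in parametric models. For the distribution function, the prior determines the limit law, and coverage passes from one to zero at an explicit order of $T$. The cutoff therefore needs more care for inference than contraction results suggest.

Our results do not cover the window $T\asymp K_n$ or a continuum of frequencies. The positive results use the uniform base measure, and coverage for the distribution function is established on average over $x$. Sharp thresholds in Examples 2 and 3 also remain open.

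## References

Aizenman, M. and Wehr, J. (1990). Rounding effects of quenched randomness on first-order phase transitions. *Comm. Math. Phys.* 130.

Bonhomme, S. and Robin, J.-M. (2010). Generalized non-parametric deconvolution with an application to earnings dynamics. *Rev. Econ. Stud.* 77.

Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.

Burg, J. P. (1975). *Maximum Entropy Spectral Analysis.* PhD thesis, Stanford.

Chernozhukov, V. and Hong, H. (2003). An MCMC approach to classical estimation. *J. Econometrics* 115.

Cifarelli, D. M. and Regazzini, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* 18.

Cox, D. D. (1993). An analysis of Bayesian inference for nonparametric regression. *Ann. Statist.* 21.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *Ann. Statist.* 19.

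Gamboa, F. and Gassiat, E. (1997). Bayesian methods and maximum entropy for ill-posed inverse problems. *Ann. Statist.* 25.

Gao, F. and van der Vaart, A. (2016). Posterior contraction rates for deconvolution of Dirichlet–Laplace mixtures. *Electron. J. Stat.* 10.

Kankanala, S. (2023). Quasi-Bayes in latent variable models. arXiv:2311.06831.

Kato, K. and Sasaki, Y. (2018). Uniform confidence bands in deconvolution with unknown error distribution. *J. Econometrics* 207.

Killip, R. and Nenciu, I. (2004). Matrix models for circular ensembles. *Int. Math. Res. Not.*

Knapik, B., van der Vaart, A. and van Zanten, J. H. (2011). Bayesian inverse problems with Gaussian priors. *Ann. Statist.* 39.

Ledoux, M. (2001). *The Concentration of Measure Phenomenon.* AMS.

Li, T. and Vuong, Q. (1998). Nonparametric estimation of the measurement error model using multiple indicators. *J. Multivariate Anal.* 65.

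Nakano, F., Trinh, H. D. and Trinh, K. D. (2026). The spectral measures of random Jacobi matrices related to beta ensembles at high temperature and Dirichlet processes. arXiv:2601.13674.

Nguyen, X. (2013). Convergence of latent mixing measures in finite and infinite mixture models. *Ann. Statist.* 41.

Rousseau, J. and Scricciolo, C. (2024). Wasserstein convergence in Bayesian and frequentist deconvolution models. *Ann. Statist.* 52.

Sethuraman, J. (1994). A constructive definition of Dirichlet priors. *Statist. Sinica* 4.

Simon, B. (2005). *Orthogonal Polynomials on the Unit Circle.* AMS.

## Appendix: Proofs

We use the following standard facts.

**(F1) Toeplitz matrices** (Simon, 2005, Chapters 1–2). Put $r_T=D_T/D_{T-1}$ and $r_0=1$. If $A_{T-1}\succ0$, the values of $c_T$ for which $A_T\succ0$ form an open disc of radius $r_{T-1}$. Writing $c_T$ as its center plus $r_{T-1}\gamma_T$, we have $r_T=r_{T-1}(1-|\gamma_T|^2)$. The function $g_c$ is a probability density with moments $c$. For every density $f$ with these moments, $\int\log f\,d\lambda\le\int\log g_c\,d\lambda=\log r_T$.

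**(F2) Fourier estimates.** For $u\in H_T$, $\|u\|_\infty\le\sqrt{2T}\|u\|_2$, and $\|u\|_\infty$ is at most twice the maximum of $|u|$ on $8T$ equally spaced points. For bounded $u$, $\|\Pi_Tu\|_\infty\lesssim\|u\|_\infty\log T$. We have $\|I\mu-\kappa_R*I\mu\|_1\lesssim\|\mu\|_{TV}/R$, and $\|u-\kappa_R*u\|_\infty\lesssim R^{-s}$ if $u$ is Hölder of order $s$. Finally, Cauchy–Schwarz on $\{|x|\le1/R\}$ and on its complement gives

$$
\|u\|_1^2\lesssim R^{-1}\sum_j|\varphi_u(j)|^2+R\sum_j|\varphi_u(j+1)-\varphi_u(j)|^2.\tag{4}
$$

**(F3) Log-concave measures.** Let $Q$ have density $e^{-V}$ with $(1-a)\Sigma^{-1}\preceq\nabla^2V\preceq(1+a)\Sigma^{-1}$ and $a\le1/2$. By the Cramér–Rao and Brascamp–Lieb (1976) inequalities, its covariance lies between $\Sigma/(1+a)$ and $\Sigma/(1-a)$. A 1-Lipschitz function deviates from its mean or median by $t$ with probability at most $2e^{-ct^2/\|\Sigma\|}$ (Ledoux, 2001, Chapter 2).

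Lemmas 2 and 3 use Theorem 1, whose proof relies on none of the lemmas. Assumption 1 is in force in all the lemmas.

**Lemma 1.** *Take deterministic moment vectors with $T\to\infty$ and $\|q\|_\infty\to0$. Then $\|g_c-f_X\|_1\to0$, $\log r_T\to\int\log f_X\,d\lambda$, and $\Lambda_Tf_X/T\to1$ almost everywhere.*

*Proof.* Eventually $f=f_X+q$ is a positive density with moments $c$. Let $h$ be a Fejér mean of $1/f_X$ of fixed degree, so that $1/f_+\le h\le1/f_-$. Eventually $\int hg_c=\int hf$. By (F1),

$$
\int(\sqrt{hg_c}-1)^2\le\int\big(hg_c-1-\log(hg_c)\big)\le\int\big(hf-1-\log(hf)\big).
$$

The limit of the right side is arbitrarily small when the degree of $h$ is large, and so is $\|h-1/f_X\|_2$. The first two claims follow.

Let $N_T(x)=|\sum_{j=0}^Te^{ijx}|^2/(T+1)$ be the Fejér kernel. The number $\Lambda_T(x)$ is the supremum of $|u(x)|^2/\int|u|^2f$ over $u$ in the span of $1,e^{iy},\dots,e^{iTy}$. Taking $u(y)=\sum_{j=0}^Te^{ij(y-x)}$ gives a lower bound. Cauchy–Schwarz against the same kernel gives an upper bound. Together they read

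$$
\frac1{N_T*f}\le\frac{\Lambda_T}{T+1}\le N_T*\frac1f .
$$

Both sides tend to $1/f_X$ at Lebesgue points of $f_X$. ∎

**Lemma 2.** *Take deterministic moment vectors, outside the null sets of Theorem 1(b, c), with $T\to\infty$ and $\|q\|_\infty+T\|Iq\|_2\to0$. Then the integral in (3), computed under $\nu(\cdot\mid c)$, tends to zero.*

*Proof.* All probabilities are conditional on $c$.

*(i) Sizes of atoms.* Draw $U$ from $F$. By Theorem 1(b) and Lemma 1, the law of $U$ tends to $F_X$ in total variation. Hence $\Lambda_T(U)f_X(U)/T\to1$ and $g_c(U)\Lambda_T(U)\to\infty$ in probability. At $t=(1-\eta)/\Lambda_T(x)$, the probability in Theorem 1(c) equals

$$
\Big(\frac{\eta}{\eta+(1-\eta)/(g_c(x)\Lambda_T(x))}\Big)^\theta .
$$

Since also $F(\{U\})\le1/\Lambda_T(U)$, we obtain $TF(\{U\})/f_X(U)\to1$ in probability. Call an atom $y$ irregular if $|TF(\{y\})/f_X(y)-1|>\eta_n$. If $\eta_n\to0$ slowly enough, the expected mass of the irregular atoms tends to zero.

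*(ii) Local limit.* For each integer $R$, the following functions of $x$ tend to zero in $L^1$:

- $T\int_{|y-x|\le R/T}|g_c-f_X|\,d\lambda(y)$;
- $T$ times the expected irregular mass within $R/T$ of $x$;
- $T(\kappa_T*Iq)(x)$.

Every subsequence has a further subsequence along which all of them tend to zero almost everywhere. By dominated convergence, it suffices to prove the uniform limit along it, at a Lebesgue point $x$ of $f_X$ where these limits hold.

Extend $F$ periodically to $\mathbb R$ and put $\mu_x(B)=TF(x+2\pi B/T)/f_X(x)$. On compact sets, $\mathbb E\mu_x$ tends to Lebesgue measure in total variation. Since $x$ is a Lebesgue point, step (i) shows that $\mu_x$ consists there of atoms of weight $1+o(1)$ and a remainder of vanishing expected mass.

The identity $N_T*F=N_T*(f_X+q)$ shows that $F$ gives mass $O(1/T)$ to every arc of length $1/T$. Thus $\mu_x$ is uniformly bounded on unit intervals, and its laws are tight in the vague topology. Evaluate the same identity at $x+2\pi z/T$, and use $N_T(2\pi y/T)/T\lesssim(1+y^2)^{-1}$ for $|y|\le T/2$. Every limit $\mu$ is then an integer valued measure with

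$$
\int\frac{\sin^2\pi(y-z)}{\pi^2(y-z)^2}\,\mu(dy)=1\qquad\text{for all }z .
$$

Taking $z$ to be an atom shows that it has weight one and that all atoms lie in $z+\mathbb Z$. Evaluating at the other points of $z+\mathbb Z$ shows that each is an atom. So $\mu=\sum_{m\in\mathbb Z}\delta_{m+u}$ for a random $u\in[0,1)$. Since $\mathbb E\mu$ is Lebesgue measure, $u$ is uniform.

*(iii) The distribution function.* Let $S=I(F-F_X)$, so that $\Psi_F-\Psi_X=S-\langle S,w\rangle$. Let $k$ be the Schwartz function with $\int k(y)e^{2\pi ity}dy=\hat\kappa(t)$. Put $h(y)=1\{y\ge0\}-\int_{-\infty}^yk$. This function decays rapidly, has integral zero and is continuous away from zero. We have

$$
(S-\kappa_T*S)(x)=\int_{\mathbb R}h\big(T(x-y)/2\pi\big)\,(F-F_X)(dy).
$$

After multiplication by $T/f_X(x)$, this converges in law to $\sum_mh(-m-u)$. The periodization of $h$ has mean zero, unit jumps at the integers and slope $-\sum_mk(y+m)=-1$. The limit is therefore $u-\frac12$.

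Next, $\kappa_T*S=\kappa_T*Iq$ is $o(1/T)$ both at $x$ and in $L^2$. Finally, $S-\kappa_T*S$ is uniformly $O(1/T)$ and has no frequencies below $T/2$. Since $w\in L^2$, it follows that $\langle S,w\rangle=o(1/T)$. ∎

For the next lemma, regard $A_T=\int vv^*(f_X+q)\,d\lambda$ as a function of $q\in H_T$. Choose $\psi\in C^2(\mathbb R)$ with bounded first and second derivatives, such that $\psi(y)=-2\log y$ for $y\ge f_-/2$ and $\psi(y)\ge0$ otherwise. Define

$$\mathcal R(q)=\operatorname{tr}\psi(A_T),\qquad Q(dq)\propto L(q)e^{\mathcal R(q)}dq\quad\text{on }H_T,$$

where $dq$ is Lebesgue measure in the coordinates $c$.

**Lemma 3.** *Suppose that $\hat q$ and $\Sigma$ are deterministic and satisfy Assumption 2.*

*(a) $Q$ satisfies the hypothesis of (F3) with $a\to0$. Its mean is $\hat q+\Sigma b$, with $\|b\|_\infty\le CT$.*

*(b) Under $Q$, $\|q\|_\infty+T\|Iq\|_2\to0$ in probability.*

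*(c) The total variation distance between $Q$ and the quasi-posterior of $q$ tends to zero.*

*Proof.* Put $a_n=T\|\Sigma\|$, so that $a_n\log n\to0$.

(a) The gradient of $\mathcal R$ is the trigonometric polynomial $v^*\psi'(A_T)v$ minus its mean, so $\|\nabla\mathcal R\|_\infty\le CT$. A direction $u\in H_T$ changes $A_T$ by $B=\int vv^*u\,d\lambda$, and $\|B\|_{HS}^2\le T\|u\|_2^2$. In an eigenbasis of $A_T$, the second derivative of $\mathcal R$ in this direction is a sum of the $|B_{jl}|^2$ weighted by divided differences of $\psi'$. Hence $\|\nabla^2\mathcal R\|\le CT$, and (F3) applies with $a=Ca_n$. Integration by parts gives the mean, with $b=\mathbb E_Q\nabla\mathcal R$.

(b) By Assumption 2, the mean $\bar q$ satisfies $\|\bar q\|_\infty+T\|I\bar q\|_2\to0$. By (F2) and (F3),

$$
Q(\|q-\bar q\|_\infty>\eta)\le16Te^{-c\eta^2/a_n}\to0,\qquad T^2\,\mathbb E_Q\|I(q-\bar q)\|_2^2\le2T^2\operatorname{tr}(I\Sigma I^*)\to0 .
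$$

(c) Let $E_\ell$ be the set where $A_T$ has exactly $\ell$ eigenvalues below $f_-/2$. Put $\mathcal Z=(\theta/\pi)^T\int Le^{\mathcal R}dq$. By Theorem 1,

$$p=(\theta/\pi)^Tr_T^{\theta+1}D_T^{-2},\qquad r_T\le1 .\tag{5}$$

On $E_0$ we have $D_T^{-2}=e^{\mathcal R}$, and so $Lp\,dq=\mathcal Zr_T^{\theta+1}dQ$. By (b) and Lemma 1, $Q(E_0)\to1$ and $r_T$ tends in $Q$-probability to a positive constant. It remains to prove that

$$\sum_{\ell\ge1}\int_{E_\ell}Lp\,dq=o(\mathcal Z).\tag{6}$$

Let $d(q)$ be the Hilbert–Schmidt distance from $A_T$ to the Hermitian matrices with spectrum in $[3f_-/4,\infty)$. This function is $\sqrt T$-Lipschitz. It vanishes when $\|q\|_\infty\le f_-/4$, so its $Q$-median is eventually zero. On $E_\ell$ it is at least $\sqrt\ell f_-/4$. By (F3),

$$Q\big(d\ge\sqrt\ell f_-/8\big)\le2e^{-c\ell/a_n}.\tag{7}$$

We now repair the small eigenvalues by adding $\ell$ tiny atoms. Draw $F$ from the prior and, independently, $\ell$ stick-breaking pairs $(V_i,U_i)$. Put

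$$
F'=\sum_{i\le\ell}V_i\prod_{l<i}(1-V_l)\,\delta_{U_i}+\tau F,\qquad\tau=\prod_{i\le\ell}(1-V_i).
$$

Then $F'$ also has the prior law. Suppose that $F\in E_\ell$. Express $v(U_1),\dots,v(U_\ell)$ in an orthonormal eigenbasis of $A_T$, and keep the coordinates that belong to the $\ell$ small eigenvalues. Let $Y$ be the squared modulus of the resulting $\ell\times\ell$ determinant.

Since $\int vv^*d\lambda=\mathrm{Id}$, expanding the determinant gives $\mathbb E[Y\mid F]=\ell!\ge1$. Hadamard's inequality gives $Y\le(T+1)^\ell$. Thus $Y\ge\frac12$ with conditional probability at least $\frac12(T+1)^{-\ell}$. Consequently the event

$$G=\{Y\ge\tfrac12\}\cap\{n^{-6}\le V_i\le2n^{-6}\text{ for all }i\le\ell\}$$

has conditional probability at least $n^{-C\ell}$.

On $G$, $\|q'-q\|_2\lesssim n^{-4}$. Between $q$ and $q'$ we have $\|\nabla\log L\|_2\lesssim n^{3/2}$. Hence $\log L$, $\mathcal R$ and $d$ each change by $o(1)$, uniformly in $\ell$ and $F$. Also $\tau^{T+1}\ge\frac12$, and

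$$A_T'\succeq\tau\Big(A_T+n^{-6}\sum_{i\le\ell}v(U_i)v(U_i)^*\Big).$$

Replace the small eigenvalues of $A_T$ by zero, and let $D^+$ be the product of the others. The matrix in parentheses becomes $MM^*$ for a square block triangular $M$, and its determinant is $D^+n^{-6\ell}Y$. Since $\psi\ge0$ at the small eigenvalues, $(D^+)^{-2}\le e^{\mathcal R(q)}$. Therefore, on $G$, $q'$ belongs to

$$S_\ell=\big\{d\ge\sqrt\ell f_-/8,\ \ D_T^{-2}\le n^{C\ell}e^{\mathcal R}\big\}.$$

Because $F'$ has the prior law, (5) and (7) give

$$
\int_{E_\ell}Lp\,dq\le2n^{C\ell}\int_{S_\ell}Lp\,dq\le4\mathcal Z\exp\big(C'\ell\log n-c\ell/a_n\big).
$$

Summing over $\ell$ and using $a_n\log n\to0$ proves (6). ∎

The next two lemmas concern Example 1 under Conditions 4.1 and 4.2, with either prior. For the Dirichlet process prior, read $P=F$ and $s=0$. Assume $T/K\to\infty$, and write

$$K=(n/\log n)^{1/(2s+2\zeta+1)},\qquad\omega=K^{-s-\zeta},\qquad\Delta_F=\hat\Phi q .$$

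Note that $n\omega^2=K\log n$. The relative errors $\beta_j=\hat\varphi_\epsilon(j)/\varphi_\epsilon(j)-1$ satisfy

$$\mathbb E\sum_{|j|\le R}|\beta_j|^2\lesssim R^{2\zeta+1}/n\qquad(R\ge1).\tag{8}$$

So, for every fixed $M'$, $\max_{|j|\le M'K}|\beta_j|\le\frac12$ with high probability.

**Lemma 4.** *Suppose that for some constant $C$, with high probability,*

$$
\nu(\|\Delta_F\|_2\le C\omega)\ge e^{-CK\log n}\quad\text{and}\quad|\langle\xi,\Omega\Delta_F\rangle|\le C\omega(\|\Delta_F\|_2+\omega)\ \text{ for all }F.\tag{9}
$$

*Let $B_n$ be the set where $\|\Delta_F\|_2\le M\omega$ and some $\lceil MK\rceil$ atoms of $P$ carry mass at least $1-1/n$. For a large constant $M$, $\nu(B_n\mid\mathcal D_n)\to1$ in probability.*

*Proof.* We have

$$\log\big(L(F)/L(F_X)\big)=n\langle\xi,\Omega\Delta_F\rangle-\tfrac n2\langle\Delta_F,\Omega\Delta_F\rangle.$$

By (9), the density of the quasi-posterior with respect to $\nu$ is at most $\exp(C'K\log n-cn\|\Delta_F\|_2^2)$. This handles the first requirement.

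After $N=\lceil MK\rceil$ sticks, minus the logarithm of the remaining mass is a sum of $N$ independent exponential variables of rate $\theta$. The remaining mass therefore exceeds $1/n$ with prior probability at most $(\theta\log n)^N/N!\le e^{-cMK\log n}$, where $c$ does not depend on $M\ge1$. Take $M$ large. ∎

**Lemma 5.** *Assume the conclusion of Lemma 4 and $KT\omega^2\to0$. Let $e_x(F)$ be a target indexed by $x$ minus its true value. Suppose there is a sequence $\rho>0$ such that, for every $\eta>0$, the following hold with high probability, uniformly over $F\in B_n$.*

*(i) For some constant $M'$ and deterministic $\chi_x\in H_{M'K}$, the quantity $Z_x=\langle\chi_x,q\rangle$ satisfies*

$$
\sup_x\|\Phi^{-*}\chi_x\|_2=O(\rho\sqrt K/\omega),\qquad\int Z_x^2\,d\lambda=O(\rho^2),\qquad\int|e_x-Z_x|\,d\lambda\le\eta\rho .
$$

*(ii) For some constant $\eta'>0$, $\lambda\{x:|e_x|\le\eta'\rho\}\le\eta$.*

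*Then the credible intervals for the target, dilated by any fixed factor, have average coverage tending to zero.*

*Proof.* Condition on $(\hat\varphi_\epsilon,\Omega)$, which determines $B_n$, and work on the event where the bounds above hold. Put $l_F=\Omega\Delta_F$. The quasi-posterior conditioned on $B_n$ is proportional to $\exp\big(\sum_{i\le n}l_F(W_i)\big)\mu(dF)$, for a measure $\mu$ that does not depend on the $W_i$. Denote its expectation by $\mathsf E_n$. Add an independent observation $W_{n+1}$ and define $\mathsf E_{n+1}$ in the same way, with the same $\mu$ and $l_F$.

On $B_n$, $\|l_F\|_2\lesssim\omega$ and $\|l_F\|_\infty\lesssim\sqrt T\omega\to0$. For any function $O(F)$ with $|O|\le1$, expanding the exponential gives

$$
\mathsf E_{n+1}O=\mathsf E_nO+\mathsf{Cov}_n\big(O,l_F(W_{n+1})\big)+\mathrm{Rem},\qquad|\mathrm{Rem}|\le C\,\mathsf E_n\big[l_F(W_{n+1})^2\big].\tag{10}
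$$

Let $f_W\in[f_-,f_+]$ be the density of $W$ modulo $2\pi$, and put $u=(\Omega^{-1}\hat\Phi^{-*}\chi_x)/f_W$. Only frequencies up to $M'K$ are inverted here. We have

$$\mathbb E\,u(W)=0,\qquad\mathbb E[u(W)l_F(W)]=Z_x(F),\qquad\|u\|_2\lesssim\rho\sqrt K/\omega.$$

By exchangeability and Cauchy–Schwarz,

$$
\mathbb E\big[u(W_{n+1})\,\mathsf E_{n+1}O\big]=\mathbb E\Big[\frac1{n+1}\sum_{i\le n+1}u(W_i)\ \mathsf E_{n+1}O\Big]\lesssim\frac{\|u\|_2}{\sqrt n}.
$$

Multiplying (10) by $u(W_{n+1})$ and taking expectations therefore gives

$$
\mathbb E\,\mathsf{Cov}_n(O,Z_x)\lesssim\|u\|_2\big(n^{-1/2}+\sqrt T\omega^2\big)\lesssim\rho\big((\log n)^{-1/2}+\sqrt{KT}\,\omega\big)=o(\rho).
$$

Take $O=\tanh(Z_x/\rho)$, and let primes denote an independent draw. Since $\tanh$ is increasing and 1-Lipschitz, $\mathsf{Cov}_n(O,Z_x)\ge\frac\rho2\mathsf E_n(O-O')^2$.

Now let $x\sim\lambda$, and take probabilities jointly over $x$, the data and the draws. We have shown that $O-O'\to0$ in probability. By (i), $Z_x/\rho$ is tight, so $(Z_x-Z_x')/\rho\to0$. Since $\eta$ is arbitrary, $(e_x-e_x')/\rho\to0$ as well. Lemma 4 allows us to drop the conditioning on $B_n$.

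Two independent draws differ by at least the length of the credible interval with probability at least $\alpha^2/4$. The dilated interval therefore has length $o(\rho)$ in probability. If it covers the truth and is shorter than $\eta'\rho$, then $|e_x|\le\eta'\rho$ has quasi-posterior probability at least $1-\alpha$. By (ii) and Markov's inequality, the average coverage is at most $\eta/(1-\alpha)+o(1)$. ∎

**Proof of Theorem 1.** By (F1), $dc=D_{T-1}^2\,d\gamma$, and so

$$p(c)\,dc=\prod_{j=1}^T\frac\theta\pi(1-|\gamma_j|^2)^{\theta-1}d\gamma_j .$$

Thus $p$ is a probability density.

Let $c'\sim p$, $V\sim\mathrm{Beta}(1,\theta)$ and $U\sim\lambda$ be independent. Put $c=(1-V)c'+V\mathbf e(U)$, where $\mathbf e(x)=(e^{ijx})_{j=1}^T$. The joint density of $(c,U,V)$ at $(c,x,t)$ is

$$\theta(1-t)^{\theta-1-2T}\,p\Big(\frac{c-t\mathbf e(x)}{1-t}\Big).$$

The Toeplitz matrix of the argument is $(A_T-tvv^*)/(1-t)$. It is positive definite exactly when $A_T\succ0$ and $t<1/\Lambda_T(x)$. Its determinant is $D_T(1-t\Lambda_T)(1-t)^{-T-1}$, and the same formula holds at order $T-1$. The powers of $1-t$ cancel, so the joint density equals

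$$
p(c)\,\theta\,(1-t\Lambda_T(x))^{\theta-1}(1-t\Lambda_{T-1}(x))^{-\theta-1}
=-p(c)\,g_c(x)\,\frac{\partial}{\partial t}\Big(\frac{1-t\Lambda_T(x)}{1-t\Lambda_{T-1}(x)}\Big)^\theta\tag{11}
$$

for $0<t<1/\Lambda_T(x)$. Integrating over $t$ gives $p(c)g_c(x)$. Integrating over $x$ then gives $p(c)$.

Hence $p$ is invariant under one stick-breaking step. Iterating the step from any initial law converges to the law of the moments of the Dirichlet process, because $\prod_i(1-V_i)\to0$. This proves (a).

By conjugacy, a Dirichlet process $F$ and a draw $U$ from it can be represented as $F=V\delta_U+(1-V)F'$. Here $U$, $V$ and $F'\sim\nu$ are independent, and $V=F(\{U\})$ almost surely. So (11) is the joint density of $(c,U,F(\{U\}))$. This proves (c). It also proves (b), since $\mathbb E[F\mid c]$ is the conditional law of $U$. ∎

**Proof of Theorem 2.** By passing to almost surely convergent subsequences, we may treat $\hat q$ and $\Sigma$ as deterministic.

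(a) An exponential tilt of $Q$ by a linear function leaves the Hessian of its log-density unchanged. By Lemma 3(a) and (F3), the standardized variable has mean zero under $Q$, and the second derivative of its cumulant generating function tends to one, uniformly in the argument and in $h$. It is therefore asymptotically standard normal, uniformly in $h$. Lemma 3(c) transfers this to the quasi-posterior.

(b) The quasi-posterior is a mixture of the laws $\nu(\cdot\mid c)$, with an absolutely continuous mixing law. By Lemma 3(b, c), the mixing law gives mass tending to one to $\{\|q\|_\infty+T\|Iq\|_2\le\eta_n\}$, for some $\eta_n\to0$. Lemma 2 applies to every sequence in these sets outside null sets, and hence uniformly over them. The integral in (3) is bounded and convex in the law, which proves the claim.

(c) Convergence to $\mathcal U$ implies convergence of the $\alpha/2$ and $1-\alpha/2$ quantiles to $\mp(1-\alpha)/2$. ∎

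**Proof of Theorem 3.** (a) Put $\delta^2=T^{2\zeta+1}/n$, so that $\delta^2\log n\to0$. By (8), $\hat\Phi^{-1}=(\mathrm{Id}+E)\Phi^{-1}$, where $E$ is convolution with a polynomial of $L^2$ norm $O_{\mathbb P}(\delta)$. Both operator norms of $E$ are therefore $o_{\mathbb P}(1)$.

Condition 4.1 gives $\|\Phi^{-1}\|\lesssim T^\zeta$ and $\|I\Phi^{-1}\|\lesssim T^{\zeta-1}$. Applying (4) with $R=T$ to the coefficients $\hat\kappa(j/2T)/\varphi_\epsilon(j)$ gives $\|\Phi^{-1}\|_\infty\lesssim T^\zeta$. The same bounds hold for the adjoints. Hence, with high probability, $\|\Sigma^{-1}\|\le Cn$ and

$$
T\|\Sigma\|+T^2\|I\Sigma\|+T^2\operatorname{tr}(I\Sigma I^*)\lesssim\delta^2,\qquad T\|\Sigma\|_\infty\lesssim\delta^2\log T .
$$

Since $\mathbb E\|\xi\|_2^2\lesssim T/n$, we have $T\|I\hat q\|_2=O_{\mathbb P}(\delta)$.

For $u\in H_T$, $\langle u,\xi\rangle$ is the centered sample mean of $u(W)$. If $\varphi_\epsilon$ is estimated, the centered auxiliary sample mean of $\mathbb E[u(W)\mid\epsilon]$ is subtracted. We can write $(\Phi^{-1}\xi)(x)=\langle u_x,\xi\rangle$ with $\|u_x\|_2\lesssim T^{\zeta+1/2}$. Bernstein's inequality and the grid in (F2) give

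$$\|\hat q\|_\infty=O_{\mathbb P}\big(\delta\sqrt{\log n}+T^{\zeta+1}n^{-1}\log n\big)=o_{\mathbb P}(1).$$

So Assumption 2 holds, and Theorem 2 applies.

(b) Take $s=0$, so that $K=K_n$ and $\omega=K^{-\zeta}$.

*Prior mass.* Divide $\mathbb T$ into $\lceil K\rceil$ equal arcs. On each arc, use Carathéodory's theorem to replace $F_X$ by a positive measure with $O(1)$ atoms and the same moments of degrees $0,\dots,\lceil\zeta\rceil$. Call the result $P^*$ and put $\mu=P^*-F_X$.

For $1\le l\le\lceil\zeta\rceil$, the $l$-fold primitive of $\mu$ vanishes at the ends of each arc and is $O(K^{-l})$. Parseval's identity gives $\sum_{j\ne0}|j/K|^{-2l}|\varphi_\mu(j)|^2\lesssim1$. Using $l=1$ and $l=\lceil\zeta\rceil$, we obtain

$$\sum_j|\varphi_\epsilon(j)\varphi_\mu(j)|^2\lesssim\omega^2,\qquad\sum_{|j|\le T}|\varphi_\mu(j)|^2\lesssim T^2/K^2\le K .$$

The second bound gives $\mathbb E\|(\hat\Phi-\Phi)\Pi_T\mu\|_2^2\lesssim K/n=o(\omega^2)$. So $\|\Delta_{P^*}\|_2\lesssim\omega$ with high probability.

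Write $P^*$ in stick-breaking form, with $O(K)$ sticks of which the last equals one. With prior probability at least $n^{-CK}$, the corresponding $V_i$ and $U_i$ all lie within $n^{-3}$ of these values. In that case $|\varphi_P(j)-\varphi_{P^*}(j)|\lesssim n^{-2}$ for $|j|\le T$. This proves the first part of (9).

*Noise.* Write $\xi=\xi^W+\xi^\epsilon$, where $\xi^W$ has coefficients $\hat\varphi_W-\varphi_W$. Since $f_X\in L^2$, $\mathbb E\|\xi^\epsilon\|_2^2\lesssim1/n$. Also $\|\Pi_K\Omega\xi^W\|_2^2=O_{\mathbb P}(K/n)$. These terms contribute $o_{\mathbb P}(\omega)\|\Delta_F\|_2$ to $\langle\xi,\Omega\Delta_F\rangle$.

The remaining term is $\int\langle\xi^W,\Omega b_y\rangle\,(F-F_X)(dy)$, where $b_y=\hat\Phi(\Pi_T-\Pi_K)\delta_y$. With high probability,

$$\|b_y\|_2^2=\sum_{K<|j|\le T}|\hat\varphi_\epsilon(j)|^2\lesssim K^{1-2\zeta},$$

because $T/n=o(K^{1-2\zeta})$. The integrand is a trigonometric polynomial of degree $T$ in $y$. Conditionally on $(\hat\varphi_\epsilon,\Omega)$, Bernstein's inequality and (F2) bound its supremum, with high probability, by

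$$CK^{1/2-\zeta}\big(\sqrt{n^{-1}\log n}+\sqrt T\,n^{-1}\log n\big)\lesssim\omega^2 .$$

This proves the second part of (9), so Lemma 4 applies.

*Coverage.* We apply Lemma 5 with $e_x=\Psi_F(x)-\Psi_X(x)$ and $\rho=1/K$. Note that $KT\omega^2\le K^{1-\zeta}\to0$.

Let $R=M'K$, $S=I(F-F_X)$ and $Z_x=(\kappa_R*S)(x)-\langle\kappa_R*S,w\rangle$. The corresponding $\chi_x$ has coefficients $O(1/|j|)$, so $\|\Phi^{-*}\chi_x\|_2\lesssim R^{\zeta-1/2}$. On $B_n$, $\int Z_x^2d\lambda\lesssim R^{2\zeta-2}\omega^2$. By (F2), $\int|e_x-Z_x|d\lambda\le C/R$. Thus (i) holds for large $M'$.

For $F\in B_n$, the $\lceil MK\rceil$ selected atoms cut $[0,2\pi)$ into intervals. If $x<x'$ lie in the same interval and $|e_x|,|e_{x'}|\le\eta'/K$, then $F_X((x,x'])\le2\eta'/K+F((x,x'])$. Summing over the intervals gives

$$f_-\,\lambda\{x:|e_x|\le\eta'/K\}\le2\eta'(\lceil MK\rceil+1)/K+1/n .$$

This proves (ii). ∎

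**Proof of Theorem 4.** Theorem 3(a) applies, and we keep the notation of its proof. Take deterministic nonzero $h_n\in H_T$, and put $u=\Phi^{-*}h_n$. Then

$$\varsigma^2:=\langle h_n,\Sigma h_n\rangle=(1+o_{\mathbb P}(1))\langle u,\Gamma u\rangle/n\asymp\|u\|_2^2/n .$$

The shift in Theorem 2(a) is negligible, because

$$|\langle h_n,\Sigma b\rangle|\le\varsigma\|\Sigma\|^{1/2}\|b\|_2\lesssim\varsigma\,T^{\zeta+1}/\sqrt n=o(\varsigma).$$

Next, $\langle h_n,\hat q\rangle=\langle u,\xi\rangle+\langle u,E\xi\rangle$. With high probability, $\|E\xi\|_2^2\le4\sum_j|\beta_j|^2|\varphi_\xi(j)|^2$. By Cauchy–Schwarz and fourth moment bounds for bounded sample means, this sum has expectation $O(\delta^2/n)$. So $\langle u,E\xi\rangle=o_{\mathbb P}(\varsigma)$.

Since $\|u\|_\infty\le\sqrt{2T}\|u\|_2=o(\sqrt n\|u\|_2)$, Lindeberg's theorem applies to $\langle u,\xi\rangle$. Hence $\langle h_n,\hat q\rangle/\varsigma$ is asymptotically standard normal. By Theorem 2(a), the credible interval for $\langle h_n,q\rangle$ has endpoints $\langle h_n,\hat q\rangle\pm z_{1-\alpha/2}\varsigma+o_{\mathbb P}(\varsigma)$.

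For (a), take $h_n=\Pi_Th$. Then $\varsigma\asymp n^{-1/2}$. The omitted frequencies contribute $o(1/n)$ uniformly in $F$, because $h$ is smooth and $T\ge n^a$.

For (b), take $h_n=\kappa_T(x-\cdot)-1$. Then $\varsigma\asymp\delta$, while $|(\kappa_T*f_X)(x)-f_X(x)|\lesssim T^{-s}=o(\delta)$. ∎

**Proof of Theorem 5.** Put $n_j=ne^{-\tau^2j^2}$. For $n\in\mathcal N_\tau$, we have $n_j\ge(\log n)^3$ when $1\le j\le k$, and $n_j\le(\log n)^{-3}$ when $k<j\le T$.

Up to a term free of $F$, the frequencies above $k$ contribute at most

$$\sum_{k<j\le T}\big(3n_j+2\sqrt{n_jn}\,|\hat\varphi_W(j)-\varphi_W(j)|\big)$$

in absolute value to $\log L$. The $n_j$ decrease at least geometrically, so this is $o_{\mathbb P}(1)$. Dropping these frequencies changes the quasi-posterior by $o_{\mathbb P}(1)$ in total variation.

What remains is (1) with cutoff $k$, where $\Sigma$ multiplies the $j$th coefficient by $1/n_j$. We have $\|\Sigma^{-1}\|\le n$ and

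$$\|\Sigma\|+\|\Sigma\|_\infty+\operatorname{tr}\Sigma\lesssim k(\log n)^{-3},\qquad\mathbb E\|\hat q\|_\infty\lesssim k(\log n)^{-3/2}.$$

Since $k\to\infty$ and $k^2\lesssim\log n$, Assumption 2 holds. ∎

**Proof of Theorem 6.** *Prior mass and noise.* Since $T/n=o(\omega^2)$, both $\|\xi\|_2$ and $\sup_F\|(\hat\Phi-\Phi)q\|_2$ are $o_{\mathbb P}(\omega)$. To obtain (9), it remains to bound the prior mass of $\{\|\Phi q\|_2\le C\omega\}$.

Let $\sigma_*=c_0\sqrt{\log n}/K$. Let $u$ have coefficients $\hat\kappa(j/K)e^{\sigma_*^2j^2/2}$, and put $g=u*f_X$. By (4), $\|u\|_1\lesssim n^{c_0^2}$. Split $f_X$ into $\kappa_{\sqrt K}*f_X$ and a remainder that is uniformly $O(K^{-s/2})$. This gives

$$\|g-f_X\|_\infty\lesssim\sigma_*^2K^{3/2}+n^{c_0^2}K^{-s/2}\to0$$

for small $c_0$. So $g$ is a probability density. Its Gaussian smoothing at scale $\sigma_*$ is $\kappa_K*f_X$, for which $\|\Phi q\|_2\lesssim\omega$.

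Choose $C_1$ so that $e^{-\sigma_*^2j^2/2}\le n^{-2}$ for $|j|>C_1K$. Divide $\mathbb T$ into $\lceil K/\log n\rceil$ equal arcs. On each, match the moments of $g$ up to degree $\lceil C_2\log n\rceil$ by a positive measure with $O(\log n)$ atoms. The resulting $P^*$ has $O(K)$ atoms. For large $C_2$, Taylor's theorem gives $|\varphi_{P^*}(j)-\varphi_g(j)|\le n^{-2}$ for $|j|\le C_1K$.

Combine the stick-breaking neighborhood from the proof of Theorem 3(b) with the event $\sigma\in[\sigma_*,\sigma_*+n^{-3}]$. The joint event has prior probability at least $e^{-CK\log n}$, and $\|\Phi q\|_2\lesssim\omega$ on it. So Lemma 4 applies.

*The bandwidth.* For each fixed $M'$, with high probability every $F\in B_n$ satisfies

$$\sum_{|j|\le M'K}|\varphi_F(j)-\varphi_X(j)|^2\lesssim K^{-2s}.\tag{12}$$

By (F2), $\sum_{|j|>R}|\varphi_X(j)|^2\lesssim R^{-2s}$ for all $R\ge1$.

Let $R_0=4M\|f_X\|_2^2K$. Positivity of the Fejér kernel and the definition of $B_n$ give, for large $n$,

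$$\sum_{|j|\le R_0}|\varphi_P(j)|^2\ge R_0\sum_yP(\{y\})^2\ge\frac{R_0(1-1/n)^2}{\lceil MK\rceil}\ge2\|f_X\|_2^2 .$$

Suppose that $\sigma^2R_0^2\le\frac s2\log K$. Use $\varphi_P(j)=e^{\sigma^2j^2/2}\varphi_F(j)$ and (12), and split the frequencies at $\sqrt K$. The square root of the left side is then at most $(1+o(1))\|f_X\|_2+O(K^{s/4}K^{-s/2})$, a contradiction.

Hence $\sigma\gtrsim\sqrt{\log n}/K$ on $B_n$. Put $m=\lceil s\rceil$. For a large constant $M_1$, it follows that

$$\sum_{|j|>M_1K}|j|^{2m+2}|\varphi_F(j)|^2\le1/n.\tag{13}$$

*Coverage.* Let $f$ be the density of $F$. We apply Lemma 5 with $e=f-f_X$ and $\rho=K^{-s}$. Clearly $KT\omega^2\to0$. Take $\chi_x=\kappa_R(x-\cdot)-1$, with $R=M'K$ and $M'\ge2M_1$. Then $\|\Phi^{-*}\chi_x\|_2\lesssim R^{\zeta+1/2}$, and (12) gives $\int Z_x^2d\lambda=O(\rho^2)$. By (13) and (F2), $\|e-Z\|_2\le n^{-1/2}+CR^{-s}$. This proves (i).

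For (ii), (12), (13) and the tail bound on $\varphi_X$ give $\|f^{(l)}\|_2\lesssim K^{l-s}$ for $l=m,m+1$. Divide $\mathbb T$ into $\lceil K\rceil$ equal cells. On each cell,

$$\sup|f^{(m)}|^2\lesssim K\int|f^{(m)}|^2+K^{-1}\int|f^{(m+1)}|^2.$$

So, for any $D>0$, $|f^{(m)}|\le DK^{m-s}$ outside a fraction $C/D^2$ of the cells.

On an arc $J$ inside a remaining cell, $f$ is within $D(K|J|)^{m-s}|J|^s$ of a polynomial of degree less than $m$. Cut the remaining cells into a fixed number of equal pieces, with that number large in terms of $D$. Condition 4.3 then gives, for every arc $J$ inside a piece,

$$\tfrac c2|J|^s\le\inf_{\deg\pi<m}\ \sup_J|e-\pi|\le C|J|^s.\tag{14}$$

Split such an arc $J$ into $N$ equal parts, where $N$ is a large multiple of $2m$. We claim that $|e|>(|J|/N)^s$ throughout at least one part. Otherwise each part contains a point where this fails. In each block of $2m$ consecutive parts, choose $m$ such points from alternate parts. Lagrange interpolation at these points and the upper bound in (14) give $|e|\le C'(|J|/N)^s$ on the block, with $C'$ independent of $N$. For large $N$, this contradicts the lower bound in (14).

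Apply the claim to a piece, then to its other parts, and so on for $j$ rounds. In a piece $J$, the set where $|e|\le(|J|N^{-j})^s$ has relative length at most $(1-1/N)^j$. The pieces have length of order $1/K$. Choosing first $D$ and then $j$ large proves (ii). ∎

**Proof of Corollary 1.** We use Lemma 1 of Kankanala (2023). Under our moment condition, it gives

$$\sup_{|t|\le T}\big|(\mathbb E_n-\mathbb E)[Ve^{itZ}]\big|=O_{\mathbb P}\big(\sqrt{n^{-1}\log T}\big)$$

whenever $Z$ is linear in $Y$ and $V$ is a monomial in $Y$ of degree at most two.

This error is $o_{\mathbb P}(m_T)$. The ratio in Example 2 and the Hessian in Example 3 are therefore estimated with uniform error $O_{\mathbb P}(m_T^{-3}\sqrt{n^{-1}\log T})$. Integration multiplies the error by at most $T^2$. Since $|\varphi_X|\le1$, it follows that

$$\max_{j\le T}|\hat\varphi_X(j)-\varphi_X(j)|=o_{\mathbb P}(1/T).$$

Hence $\|\hat q\|_\infty+T\|I\hat q\|_2=o_{\mathbb P}(1)$. With $\Sigma=n^{-1}\mathrm{Id}$ and $T^6=o(n)$, the remaining parts of Assumption 2 are immediate. ∎
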